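\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vf}{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The exact threshold for the unit circle law of monic matrix polynomials with anti-concentrated i.i.d.\ entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the empirical spectral distribution (ESD) of an $n\times n$ monic matrix polynomial of degree $k$ converges to the uniform measure on the unit circle, as $k\to\infty$ with $n=n(k)$ arbitrary. The entries of the non-leading coefficients are i.i.d.\ copies of a variable $X$ that satisfies an anti-concentration assumption but may have arbitrarily heavy tails. For such $X$, convergence in probability holds if and only if the norms of two independent copies of the first row of the companion matrix agree, in probability, up to a factor $e^{o(k)}$. In particular, it holds (1) for $n\asymp k^p$ if and only if $\Prob(\log|X|>t)=o(t^{-p-1})$, and (2) for every $n(k)$ if and only if $X$ satisfies Feller's condition. For a class of regular, slowly varying tails and $n\to\infty$, we also find explicit limits that replace the unit circle. The main tool is a comparison, uniform in $n$, between the ESD and the doubly stochastic scaling of a positive random matrix.
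\end{abstract}

\section{Introduction}

Let $X$ be a complex random variable, and let $C_0,\dots,C_{k-1}$ be $n\times n$ matrices whose entries are independent copies of $X$. The monic matrix polynomial
\begin{equation}\label{eq:P}
P_k(z)=I_nz^k+\sum_{j=0}^{k-1}C_jz^j
\end{equation}
has $kn$ eigenvalues, the roots of $\det P_k(z)$. Given a sequence of sizes $n=n(k)$, we say that the \emph{unit circle law} holds if their empirical distribution converges in probability, as $k\to\infty$, to the uniform measure on the unit circle.

For $n=1$, and in the usual model with a random leading coefficient, the range of this law is known exactly. For non-degenerate $X$, almost sure convergence along one sequence of coefficients is equivalent to $\E\log(1+|X|)<\infty$, by Ibragimov and Zaporozhets \cite{IZa}. Convergence in probability is equivalent to $\Prob(\log|X|>t)=o(1/t)$, by Bloom and Dauvergne \cite{BD}. Kabluchko and Zaporozhets \cite{KZ} described how the roots leave the circle when $\log|X|$ has a regularly varying tail.

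For $n>1$, we are aware only of sufficient conditions. Barbarino and Noferini \cite{BN1} proved the law, with almost sure convergence, for complex Gaussian $X$ and fixed $n$. They asked about other distributions and other ways of sending $n$ and $k$ to infinity. Their sequel \cite{BN2} gives the law for non-monic polynomials when $n$ grows at most polynomially in $k$ and $X$ is centred with finite variance and bounded density. Shah and Zeng \cite{SZ} obtain the same limit for normalized, possibly correlated, coefficients of finite variance, letting first $n$ and then $k$ tend to infinity.

Here we show exactly how far the theorem of \cite{BN1} extends within a class of laws that we call admissible (Definition \ref{def:adm}). Admissibility is a version of the bounded density assumption, imposed at the scale of each entry. It excludes atoms, but allows arbitrarily heavy tails. For admissible $X$ and any $n(k)$, we give a necessary and sufficient condition for the unit circle law. The harder direction is necessity, and it has the following consequences for admissible laws.
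\begin{itemize}
\item If $n\asymp k^p$, the exact condition is $\Prob(\log|X|>t)=o(t^{-p-1})$. Thus the scalar condition is insufficient for every $p>0$.
\item A finite moment of order $q\in(0,2)$ guarantees the law if and only if $\log n=o(k)$.
\item The law holds for all sizes if and only if $X$ satisfies Feller's condition \eqref{eq:feller}.
\end{itemize}
Under a regularity assumption on the tail, and for $n\to\infty$, we also compute limits that arise when the law fails. For example, there is a single $X$, with all logarithmic moments finite, such that the choices $n=\lceil e^{ck}\rceil$ give a different limit for each $c>0$, always supported on the whole plane.

The proofs use neither the replacement principle, on which \cite{BN1} is based, nor singular values. We compare $\log|\det P_k(z)|$ with a matrix scaling problem, and then study the scaling factors. The comparison adapts known ideas: the relation between random determinants and permanents of Godsil and Gutman \cite{GG} and Barvinok \cite{Bar}, and the approximation of permanents by scaling of Linial, Samorodnitsky and Wigderson \cite{LSW}. Han and Song \cite{HS} recently used permanents to obtain spectral limits of matrices with a variance profile. Akian, Bapat and Gaubert \cite{ABG} related the valuations of the eigenvalues of non-archimedean matrix polynomials to assignment problems, of which our scaling problem is an entropic version.

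Section \ref{sec:back} collects the background and defines admissibility. Section \ref{sec:crit} contains our first main result, the criterion, and its consequences. Section \ref{sec:beyond} contains the second, on the limits that replace the unit circle. Section \ref{sec:concl} lists what remains open. The technical lemmata are proved in Appendix \ref{sec:app}.

\section{Mathematical background}\label{sec:back}

\subsection{Linear algebra}

A nonnegative matrix is doubly stochastic if all its row and column sums equal $1$. We need two classical results, the first of which we state in logarithmic form.

\begin{theorem}[Sinkhorn \cite{Sin}]\label{thm:sink}
For every $w\in\R^{n\times n}$ there are unique $\alpha,\beta\in\R^n$ with $\alpha_1=0$ such that the matrix $D$ with entries $D_{il}=e^{2(w_{il}-\alpha_i-\beta_l)}$ is doubly stochastic.
\end{theorem}

\begin{theorem}[Egorychev \cite{Ego}, Falikman \cite{Fal}]\label{thm:vdw}
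The permanent of an $n\times n$ doubly stochastic matrix is at least $n!/n^n\ge e^{-n}$.
\end{theorem}

In the notation of Theorem \ref{thm:sink}, every positive doubly stochastic $D'$ satisfies
\begin{equation}\label{eq:gibbs}
\sum_{i,l}D'_{il}\left(w_{il}-\tfrac12\log D'_{il}\right)\le\sum_i\alpha_i+\sum_l\beta_l,
\end{equation}
with equality for $D'=D$. Indeed, the left side minus the right side is $\frac12\sum D'_{il}\log(D_{il}/D'_{il})\le\frac12\sum(D_{il}-D'_{il})=0$.

\subsection{Matrix polynomial theory}

The eigenvalues $\lambda_1,\dots,\lambda_{kn}$ of $P_k$ are those of its block companion matrix, whose first block row is $-[C_{k-1}\ \cdots\ C_0]$. As in \cite{BN1}, the ESD of $P_k$ is $\mu_k=\frac1{kn}\sum_i\delta_{\lambda_i}$. For $\vf\in C_c^\infty(\C)$, and with $dA$ the area measure,
\begin{equation}\label{eq:pot}
\int\vf\,d\mu_k=\frac1{2\pi kn}\int\Delta\vf(z)\log|\det P_k(z)|\,dA(z).
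\end{equation}
To prove weak convergence to a probability measure on $\C$, or on the Riemann sphere, it suffices to test a suitable countable family of such $\vf$. We write $\bar\vf(s)$ for the mean of $\vf$ on the circle $|z|=e^s$. Its first two derivatives vanish for large $s$ and are $O(e^s)$ as $s\to-\infty$.

\subsection{Probability theory}

The law of $X$ does not depend on $k$. Almost sure statements will follow from the Borel--Cantelli lemma, so they hold for any joint distribution of $P_1,P_2,\dots$.

\begin{definition}\label{def:adm}
The variable $X$ is \textbf{admissible} if there are constants $K\ge1$, $\gamma\in(0,1]$ and a random variable $R\ge1$, possibly on a larger probability space, such that almost surely the conditional law of $U=X/R$ given $R$ satisfies
\begin{equation}\label{eq:adm}
\E|U|^2\le K,\qquad \Prob(|U-\zeta|\le t)\le Kt^\gamma\quad\text{for all }\zeta\in\C,\ t>0.
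\end{equation}
We call $R$ a \textbf{scale} of $X$.
\end{definition}

\begin{example}
Let $G$ have finite variance and a bounded density on $\R$ or $\C$, and let $Y$ be any complex variable independent of $G$. The following are admissible:
\begin{enumerate}
\item $G$ itself, with $R=1$;
\item $YG$ when $|Y|\ge1$, with $R=|Y|$;
\item every rotation invariant $X$ with bounded density, with $R=\max(1,|X|)$;
\item $Y+\eta(1+|Y|)G$ for any $\eta>0$, with $R=1+|Y|$.
\end{enumerate}
By the last item, every law becomes admissible after an arbitrarily small perturbation of mixed absolute and relative type.
\end{example}

For a variable $Y$ with $Y\ne0$ almost surely, set
\[
Q_Y(x)=\E\min\left(1,|Y|^2/x^2\right),\qquad x>0.
\]
This function is continuous and positive. It decreases from $1$ to $0$, strictly so once it is below $1$. For real $m>1$ we can therefore define $b_Y(m)$ by
\[
Q_Y(b_Y(m))=1/m.
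\]
The function $b_Y$ is increasing and unbounded. It measures the Euclidean norm of $m$ independent copies of $Y$. For any number $d$ of copies, Markov's inequality gives
\begin{equation}\label{eq:markov}
\Prob\Big(\sum_{r=1}^d|Y_r|^2\ge b_Y(m)^2\Big)=\Prob\Big(\sum_{r=1}^d\min\big(1,|Y_r|^2/b_Y(m)^2\big)\ge1\Big)\le\frac dm.
\end{equation}

\section{Empirical spectral distribution for admissible entries and arbitrary size, in the limit $k\to\infty$: the exact criterion}\label{sec:crit}

Let $X$ be admissible with scale $R$. Write $(C_j)_{il}=R_{ilj}U_{ilj}$, where the pairs $(R_{ilj},U_{ilj})$ are independent copies of $(R,U)$. On the circle $|z|=e^s$, the logarithmic size of the entry $(i,l)$ of $P_k(z)$ is described by
\[
w_{il}(s)=\max_{0\le j<k}\left(\log R_{ilj}+js\right).
\]
Let $J_{il}(s)$ be a maximizing degree. Ties are broken by a fixed rule, and the arguments below are valid for any rule. Let $\alpha(s),\beta(s),D(s)$ be given by Theorem \ref{thm:sink} for the matrix $w(s)$, and put
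\[
\Phi(s)=\sum_i\alpha_i(s)+\sum_l\beta_l(s),\qquad
\theta_k(s)=\frac1{kn}\sum_{i,l}D_{il}(s)J_{il}(s)\in[0,1].
\]
Applying \eqref{eq:gibbs} to $w(s')$ and $D'=D(s)$ gives $\Phi(s')\ge\Phi(s)+kn\,\theta_k(s)(s'-s)$. Hence $\Phi$ is convex, $\theta_k$ is nondecreasing, and $\Phi'=kn\,\theta_k$ almost everywhere. If $\tilde\theta_k$ is built from the reversed array $R_{i,l,k-1-j}$, which has the same law, and from the reversed rule for ties, then
\begin{equation}\label{eq:rev}
\theta_k(s)=\frac{k-1}{k}-\tilde\theta_k(-s).
\end{equation}

The next result, proved in Appendix \ref{app:det}, says that $\mu_k$ is asymptotically rotation invariant, with radial distribution function $\theta_k(\log r)$.

\begin{proposition}\label{prop:comp}
Let $X$ be admissible and $\vf\in C_c^\infty(\C)$. There is $C=C(\vf,K,\gamma)$ such that, for all $n\ge1$ and $k\ge2$,
\[
\E\left|\int\vf\,d\mu_k+\int_\R\bar\vf'(s)\theta_k(s)\,ds\right|^2\le C\,\frac{\log^2k}{k^2}.
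\]
\end{proposition}

The unit circle law thus requires that, for $s<0$, the matrix $D(s)$ be concentrated on entries whose dominant degree is $o(k)$. A term of degree $\ve k$ is damped by $e^{s\ve k}$. One expects it to matter precisely when the norms of the rows fluctuate by factors exponential in $k$. The following theorem confirms this.

\begin{theorem}\label{thm:main}
Let $X$ be admissible, let $n=n(k)$ be any sequence of positive integers, and let $P_k$ be as in \eqref{eq:P}. As $k\to\infty$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\mu_k$ converges in probability to the uniform measure on the unit circle.
\item[(ii)] $\E\mu_k(\{|z|\le r\})\to0$ for every $r<1$.
\item[(iii)] $\log b_X(\lambda kn)-\log b_X(kn/\lambda)=o(k)$ for every $\lambda>1$.
\item[(iv)] $k^{-1}\log(N_k/N_k')\to0$ in probability, where $N_k,N_k'$ are independent copies of the Euclidean norm of the first row of the companion matrix.
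\end{enumerate}
If these conditions hold and $n/\log k\to\infty$, the convergence in (i) is almost sure.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). By Lemma \ref{lem:b}, (iii) is equivalent to (iv), and also to the same condition with $b:=b_R$ in place of $b_X$. We use this last form to prove that (iii) implies (i) and that (ii) implies (iii).

Fix $s<0$ and omit it from the notation. The \emph{mass} of a set of pairs $(i,l)$ is the sum of $D_{il}$ over it, so each row and each column has mass $1$. Given $\delta\in(0,1)$, let $\alpha_*$ and $\beta_*$ be the $\lceil\delta n\rceil$th smallest components of $\alpha$ and $\beta$. Call $(i,l)$ \emph{exceptional} if $\alpha_i<\alpha_*$ or $\beta_l<\beta_*$. The exceptional pairs have mass at most $2\delta n$. By Lemma \ref{lem:scal}, if $0<\eta\le1$ and $32/(\delta^2\eta)\le\lambda<kn$, then
\begin{equation}\label{eq:scal}
\Prob\left(e^{2(\alpha_*+\beta_*)}\ge k^{-1}e^{2s\eta k}\,b(kn/\lambda)^2\right)\ge1-e^{-\delta^2\eta\lambda n/16}.
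\end{equation}

\begin{enumerate}
\item \emph{(iii) implies (i).} For $\Lambda>1$, let $H$ be the number of rows $i$ with $\sum_{l,j}R_{ilj}^2\ge b(\Lambda kn)^2$. By \eqref{eq:markov}, $H$ is binomial with $n$ trials and success probability at most $1/\Lambda$. We claim that, on the event in \eqref{eq:scal} with $\eta=\delta$,
\begin{equation}\label{eq:suff}
\theta_k(s)\le4\delta+\frac Hn+k\,e^{2s\delta k}\,\frac{b(\Lambda kn)^2}{b(kn/\lambda)^2}.
\end{equation}
The pairs with $J_{il}<2\delta k$ contribute at most $2\delta$ to $\theta_k(s)$, and so do the exceptional pairs. The rows counted by $H$ contribute at most $H/n$. Any other pair satisfies
\[
D_{il}\le e^{-2(\alpha_*+\beta_*)}e^{4s\delta k}\sum_jR_{ilj}^2\le\frac{k\,e^{2s\delta k}}{b(kn/\lambda)^2}\sum_jR_{ilj}^2,
\]
and summing along each remaining row gives \eqref{eq:suff}.

For fixed $\lambda$ and $\Lambda$, the last term of \eqref{eq:suff} tends to zero by (iii). Hence, for large $k$,
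\begin{equation}\label{eq:suff2}
\Prob(\theta_k(s)>6\delta)\le e^{-\delta^3\lambda n/16}+\Prob(H>\delta n).
\end{equation}
Since $\Prob(H>\delta n)\le1/(\delta\Lambda)$, and $\lambda,\Lambda$ may be arbitrarily large, $\theta_k(s)\to0$ in probability. By \eqref{eq:rev}, $\theta_k(s)\to1$ in probability for $s>0$. Proposition \ref{prop:comp} and dominated convergence give
\[
\int\vf\,d\mu_k\longrightarrow-\int_0^\infty\bar\vf'(s)\,ds=\bar\vf(0)
\]
in probability, which is (i).

If $n/\log k\to\infty$, take $\Lambda=2/\delta$. Hoeffding's inequality gives $\Prob(H>\delta n)\le e^{-\delta^2n/2}$, so \eqref{eq:suff2} is summable in $k$. By Fubini's theorem, almost surely $\theta_k(s)$ converges to the same limit for almost every $s$. The bound in Proposition \ref{prop:comp} is summable too, so the convergence in (i) is almost sure.

\item \emph{(ii) implies (iii).} Choose a radial, radially nonincreasing $\vf$, equal to $1$ for $|z|\le e^s$ and to $0$ for $|z|\ge e^{s/2}$. Monotonicity gives $-\int\bar\vf'\theta_k\ge\theta_k(s)$. Therefore (ii) and Proposition \ref{prop:comp} imply $\E\theta_k(s)\to0$.

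Fix $\Lambda>1$ and set $\delta=1/(200\Lambda^2)$. Choose $\lambda\ge32/\delta^2$ with $e^{-\delta^2\lambda/16}\le\delta$, and put
\[
\ve=\frac{\delta}{2\lambda},\qquad B=b(kn/\lambda),\qquad B_+=b(\Lambda kn).
\]
Let $\mathcal G$ be the event in \eqref{eq:scal} with $\eta=1$, so that $\Prob(\mathcal G)\ge1-\delta$. Call a pair \emph{central} if it is not exceptional and $e^{2(\alpha_i+\beta_l)}\le B^2/\delta$. On $\mathcal G$, let $I$ and $L$ be the sets of rows and of columns that contain a central pair. Off $\mathcal G$, let both be empty. We claim that, for large $k$,
\begin{gather}
\E(n-|I|)\le6\delta n,\qquad\E(n-|L|)\le6\delta n,\label{eq:n1}\\
\sum_{i\in I,\,l\in L}\sum_jR_{ilj}^2\le nk^2\delta^{-2}e^{4|s|k}B^2,\label{eq:n2}\\
\E\sum_{i\in I,\,l\in L}\sum_jR_{ilj}^2\ge\frac{nB_+^2}{2\Lambda}.\label{eq:n3}
\end{gather}
Since $B\le b(kn/\Lambda)$, the last two inequalities give
\[
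\limsup_{k\to\infty}\frac1k\log\frac{b(\Lambda kn)}{b(kn/\Lambda)}\le2|s|.
\]
As $s<0$ was arbitrary, (iii) follows. We now prove the three claims.

\begin{itemize}
\item \emph{Proof of \eqref{eq:n1}.} We cover the non-central pairs by four sets.

First, the exceptional pairs have mass at most $2\delta n$. Second, the pairs with $J_{il}\ge\ve k$ have mass at most $n\theta_k(s)/\ve$, whose mean is at most $\delta n$ for large $k$. Third, by \eqref{eq:markov}, a row satisfies $\sum_l\sum_{j<\ve k}R_{ilj}^2\ge B^2$ with probability at most $\lceil\ve k\rceil\lambda/k\le\delta$. Such rows have expected mass at most $\delta n$. Finally, any other non-central pair satisfies
\[
D_{il}\le\delta B^{-2}e^{2w_{il}}\le\delta B^{-2}\sum_{j<\ve k}R_{ilj}^2,
\]
so these pairs have mass at most $\delta$ in each row.

The non-central pairs thus have expected mass at most $5\delta n$. A row without central pairs accounts for one unit of this mass, and the same holds for columns. Adding $n\Prob(\mathcal G^c)\le\delta n$ gives \eqref{eq:n1}.

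\item \emph{Proof of \eqref{eq:n2}.} We may assume that $\mathcal G$ holds. Given $i\in I$ and $l\in L$, choose central pairs $(i,l')$ and $(i',l)$. Then
\[
e^{2(\alpha_i+\beta_l)}=\frac{e^{2(\alpha_i+\beta_{l'})}\,e^{2(\alpha_{i'}+\beta_l)}}{e^{2(\alpha_{i'}+\beta_{l'})}}\le\frac{B^4\delta^{-2}}{e^{2(\alpha_*+\beta_*)}}\le k\,\delta^{-2}e^{2|s|k}B^2.
\]
Moreover, $\sum_jR_{ilj}^2\le ke^{2|s|k}e^{2w_{il}}=ke^{2|s|k}D_{il}\,e^{2(\alpha_i+\beta_l)}$. Since the total mass is $n$, summing proves \eqref{eq:n2}.

\item \emph{Proof of \eqref{eq:n3}.} Put $Z_{il}=\sum_j\min(1,R_{ilj}^2/B_+^2)$. Each row or column sum of $Z$ is a sum of independent variables in $[0,1]$. It has mean $1/\Lambda$, and hence second moment at most $2$. By the Cauchy--Schwarz inequality and \eqref{eq:n1},
\[
\E\sum_{i\notin I}\sum_lZ_{il}\le(6\delta n)^{1/2}(2n)^{1/2}=n\sqrt{12\delta},
\]
and likewise for the columns outside $L$. Consequently
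\[
\E\sum_{i\in I,\,l\in L}Z_{il}\ge\frac n\Lambda-2n\sqrt{12\delta}\ge\frac n{2\Lambda}.
\]
Since $\sum_jR_{ilj}^2\ge B_+^2Z_{il}$, this proves \eqref{eq:n3}.
\end{itemize}
\end{enumerate}
\end{proof}

We now translate the criterion into conditions on the tail of $X$. Feller's condition \cite{Fel} is
\begin{equation}\label{eq:feller}
\limsup_{x\to\infty}\frac{x^2\,\Prob(|X|>x)}{\E\left[|X|^2;\,|X|\le x\right]}<\infty.
\end{equation}
It holds when $X$ has finite variance, and when the tail of $|X|$ is regularly varying with negative index.

\begin{corollary}\label{cor:tails}
\leavevmode
\begin{enumerate}
\item[(a)] Let $X$ be admissible and $n\asymp k^p$ with $p\ge0$. The unit circle law holds if and only if $\Prob(\log|X|>t)=o(t^{-p-1})$. For $p>0$ the convergence is then almost sure.
\item[(b)] Fix $q\in(0,2)$ and a sequence $n(k)$. The law holds for every admissible $X$ with $\E|X|^q<\infty$ if and only if $\log n=o(k)$.
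\item[(c)] Let $X$ be admissible. The law holds for every sequence $n(k)$ if and only if \eqref{eq:feller} holds. The convergence is then almost sure.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Put $a=p+1$. Every large $m$ is within a bounded factor of $kn(k)$ for some $k\asymp m^{1/a}$. So (iii) implies $\log b_X(2m)-\log b_X(m)=o(m^{1/a})$, and summing over powers of two gives $\log b_X(m)=o(m^{1/a})$. Conversely, this last estimate implies (iii). Substituting $m=1/Q_X(e^t)$, it is equivalent to $Q_X(e^t)=o(t^{-a})$. We conclude by
\[
\Prob(|X|>e^t)\le Q_X(e^t)\le e^{-t}+\Prob(|X|>e^{t/2}).
\]

(b) We have $Q_X(x)\le x^{-q}\E|X|^q$, so $\log b_X(m)=O(\log m)$. Hence $\log n=o(k)$ implies (iii).

Suppose instead that $\log n(k)\ge ck$ for some $c>0$ and infinitely many $k$. Fix $q'\in(q,2)$. Among these $k$ choose $k_1<k_2<\cdots$ such that the numbers $m_r=k_rn(k_r)$ satisfy
\[
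m_{r+1}\ge2m_r,\qquad\log m_r\ge1+\sum_{t<r}m_t^{2/q'}.
\]
Let $R=m_r^{1/q'}$ with probability $1/m_r$ for each $r$, and $R=1$ otherwise. Let $X=RG$, with $G$ an independent standard complex Gaussian. Then $X$ is admissible and $\E|X|^q<\infty$. Moreover,
\[
Q_R\big(m_r^{1/q'}\big)\ge\frac1{m_r},\qquad Q_R\big(\sqrt{m_r\log m_r}\big)\le\frac1{m_r}+\sum_{t\ge r}\frac1{m_t}\le\frac3{m_r}.
\]
Thus $b_R(m_r)/b_R(m_r/3)\ge m_r^{1/q'-1/2}(\log m_r)^{-1/2}$ for large $r$. This grows at least exponentially in $k_r$, so (iii) fails by Lemma \ref{lem:b}.

(c) We first check that \eqref{eq:feller} is equivalent to the existence of $A>1$ with
\begin{equation}\label{eq:doub}
b_X(2m)\le A\,b_X(m)\quad\text{for all large }m,
\end{equation}
that is, with $Q_X(Ax)\le Q_X(x)/2$ for all large $x$. Put $V(x)=x^{-2}\E[|X|^2;|X|\le x]$. Condition \eqref{eq:feller} says that $Q_X\le CV$ eventually, for some $C$. The function $Q_X$ is locally Lipschitz, with $-xQ_X'(x)=2V(x)$ almost everywhere. So \eqref{eq:feller} gives $Q_X(Ax)\le A^{-2/C}Q_X(x)$ for large $x$, and \eqref{eq:doub} follows. Conversely, \eqref{eq:doub} gives $Q_X(Ax)\le Q_X(x)-Q_X(Ax)\le A^2V(Ax)$, which is \eqref{eq:feller}.

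Assume \eqref{eq:doub}, and use \eqref{eq:suff} with $\lambda=\sqrt k$ and $\Lambda=k^2$. By Lemma \ref{lem:b}, the ratio $b_R(\Lambda kn)/b_R(kn/\lambda)$ is at most a fixed power of $k$. Hence \eqref{eq:suff2} holds for large $k$, and its right side is at most $e^{-\delta^3\sqrt k/16}+1/(\delta k^2)$. This is summable, and almost sure convergence follows as before.

If \eqref{eq:doub} fails for every $A$, choose $m_k\ge k$ with $b_X(2m_k)\ge e^kb_X(m_k)$, and set $n=\lceil m_k/k\rceil$. Then $m_k\le kn\le2m_k$, so (iii) fails for $\lambda=2$.
\end{proof}

\begin{remark}
The proof of Proposition \ref{prop:comp} also works if the term $I_nz^k$ is deleted from \eqref{eq:P}. The new leading coefficient $C_{k-1}$ is almost surely invertible, because $X$ has no atoms, and the normalization of the ESD changes only by the factor $k/(k-1)$. All our results therefore hold for non-monic polynomials with admissible i.i.d.\ entries as well.
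\end{remark}

\section{Empirical spectral distribution for regular slowly varying tails, in the limit $n,k\to\infty$: beyond the threshold}\label{sec:beyond}

To identify the limit when the criterion fails, we need some regularity. In this section we assume that the scale $R$ satisfies
\begin{equation}\label{eq:hazard}
F(x):=\Prob(\log R>x)=\exp\left(-\int_0^x\rho(y)\,dy\right),\qquad x\ge0,
\end{equation}
where $\rho$ is continuous and positive on $(0,\infty)$ and tends to $0$ at infinity. Call a real sequence $(x_k)$ \emph{typical} if $knF(x_k)\asymp1$ as $k\to\infty$. These are the likely values of the largest $\log R_{ilj}$ in a row.

If $\rho$ is close to $\kappa/k$ near such values, the dominant degree should equal $j$ with probability roughly proportional to $e^{\kappa sj/k}$. This suggests that $\theta_k(s)$ tends to $h(\kappa s)$, where
\[
h(y)=\frac{\int_0^1te^{yt}\,dt}{\int_0^1e^{yt}\,dt}=\frac1{1-e^{-y}}-\frac1y,\qquad h(0)=\frac12.
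\]
The function $h$ increases from $0$ to $1$ and satisfies $h(-y)=1-h(y)$.

\begin{theorem}\label{thm:beyond}
Let $X$ be admissible, with a scale satisfying \eqref{eq:hazard}, and let $n(k)\to\infty$. Suppose that there is $\kappa\in[0,\infty)$ such that, for every typical $(x_k)$ and every $y_k=x_k+O(k)$,
\begin{equation}\label{eq:reg}
x_k/k\to\infty,\qquad\rho(y_k)/\rho(x_k)\to1,\qquad k\rho(x_k)\to\kappa.
\end{equation}
If $\kappa>0$, then $\mu_k$ converges in probability to the rotation invariant probability measure $\nu_\kappa$ given by
\[
\nu_\kappa(\{|z|\le r\})=h(\kappa\log r)=\frac1{1-r^{-\kappa}}-\frac1{\kappa\log r}.
\]
If $\kappa=0$, then $\mu_k$ converges in probability, on the Riemann sphere, to $\frac12\delta_0+\frac12\delta_\infty$.
\end{theorem}

\begin{proof}
Since \eqref{eq:reg} holds for all such sequences, it holds uniformly. That is, for fixed $\Lambda,A>1$,
\begin{equation}\label{eq:unif}
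\frac{\rho(y)}{\rho(x)}=1+o(1),\qquad\frac{F(y)}{F(x)}=e^{-\kappa(y-x)/k+o(1)}
\end{equation}
uniformly over $\Lambda^{-1}\le knF(x)\le\Lambda$ and $|y-x|\le Ak$.

Fix $s<0$. For $\Lambda>1$ and large $k$, define $x_-<x_+$ by $knF(x_-)=\Lambda$ and $knF(x_+)=1/\Lambda$. Let $\mathcal W$ be the set of pairs with $w_{il}(s)\in[x_-,x_+]$. We claim that
\begin{gather}
\lim_{\Lambda\to\infty}\limsup_{k\to\infty}\ \E\frac1n\sum_{(i,l)\notin\mathcal W}D_{il}=0,\label{eq:c1}\\
\frac1n\sum_{(i,l)\in\mathcal W}D_{il}\left(\frac{J_{il}}k-h(\kappa s)\right)\to0\quad\text{in }L^2,\text{ for each }\Lambda.\label{eq:c2}
\end{gather}
Together they give $\theta_k(s)\to h(\kappa s)$ in probability for $s<0$, and then for $s>0$ by \eqref{eq:rev}. By Proposition \ref{prop:comp}, $\int\vf\,d\mu_k$ converges in probability to $-\int\bar\vf'(s)h(\kappa s)\,ds$. This equals $\int\vf\,d\nu_\kappa$ if $\kappa>0$, and $\vf(0)/2$ if $\kappa=0$, as required.

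\begin{itemize}
\item \emph{Proof of \eqref{eq:c1}.} Since $D_{il}\le1$ and $w_{il}\le\max_j\log R_{ilj}$, the pairs with $w_{il}>x_+$ have expected mass at most $n^2kF(x_+)=n/\Lambda$.

For the pairs with $w_{il}<x_-$, fix $\delta\in(0,1)$, put $\lambda=32/\delta^2$, and define $x_0$ by $knF(x_0)=\lambda$. Then $Q_R(e^{x_0})\ge F(x_0)$, so $b_R(kn/\lambda)\ge e^{x_0}$. If $\Lambda>\lambda e^{\kappa(|s|+1)}$, then \eqref{eq:unif} gives $x_-\le x_0-(|s|+1)k$ for large $k$.

The event in \eqref{eq:scal}, with $\eta=1$, has probability at least $1-e^{-2n}$, which tends to $1$. On this event, a non-exceptional pair with $w_{il}<x_-$ satisfies
\[
D_{il}\le k\,e^{2|s|k-2x_0}\sum_j\min\left(R_{ilj}^2,e^{2x_-}\right)\le k\,e^{-2k}\sum_j\min\left(1,R_{ilj}^2e^{-2x_-}\right).
\]
Summed over all pairs, the right side has mean $ke^{-2k}n^2kQ_R(e^{x_-})$. By Lemma \ref{lem:kar}, this is at most $2\Lambda nke^{-2k}=o(n)$ for large $k$. Adding the exceptional pairs, the upper limit in \eqref{eq:c1} is at most $2\delta+1/\Lambda$ for all large $\Lambda$. Since $\delta$ is arbitrary, \eqref{eq:c1} follows.

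\item \emph{Proof of \eqref{eq:c2}.} The density of $\log R$ is $g=\rho F$, and
\[
\Prob(J_{il}=j,\ w_{il}\in dx)=g(x-js)\prod_{j'\ne j}\big(1-F(x-j's)\big)\,dx.
\]
Given $w_{il}=x\in[x_-,x_+]$, the probability of $J_{il}=j$ is therefore proportional to
\[
\frac{g(x-js)}{1-F(x-js)}=g(x)\,e^{\kappa sj/k}\,(1+o(1)).
\]
Here we used \eqref{eq:unif} and $F(x-js)\le\Lambda/(kn)$, and the error is uniform in $x$ and $j$. Taking Riemann sums, $\E[J_{il}/k\mid w_{il}=x]\to h(\kappa s)$ uniformly on $[x_-,x_+]$.

Now condition on the whole matrix $w(s)$. This fixes $D$ and $\mathcal W$, and leaves the $J_{il}$ independent. The expression in \eqref{eq:c2} then has conditional mean $o(1)$, uniformly, and conditional variance at most $n^{-2}\sum D_{il}^2\le1/n$.
\end{itemize}
\end{proof}

In both examples below, $X=RG$ with $G$ an independent standard complex Gaussian.

\begin{example}
Let $F(x)=e^{-\sqrt x}$, so that all logarithmic moments of $X$ are finite. By Lemma \ref{lem:kar}, $\log b_R(m)=(\log m+o(1))^2$. Theorem \ref{thm:main} then shows that the unit circle law holds if and only if $\log n=o(k)$. Typical sequences satisfy $\sqrt{x_k}=\log(kn)+O(1)$, and $\rho(x)=1/(2\sqrt x)$. Hence, if $k^{-1}\log n\to c$, the limit of the ESD in probability is
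\[
\begin{cases}
\text{uniform on the unit circle}&\text{if }c=0,\\
\nu_{1/(2c)}&\text{if }0<c<\infty,\\
\frac12\delta_0+\frac12\delta_\infty&\text{if }c=\infty.
\end{cases}
\]
\end{example}

\begin{example}\label{ex:poly}
Let $F(x)=(1+x)^{-p-1}$ with $p>0$. By Lemma \ref{lem:kar}, $\log b_R(m)\sim m^{1/(p+1)}$, so the unit circle law holds if and only if $n=o(k^p)$. Typical sequences satisfy $x_k\asymp(kn)^{1/(p+1)}$, and $\rho(x)=(p+1)/(1+x)$. If $n/k^p\to\infty$, then \eqref{eq:reg} holds with $\kappa=0$. Asymptotically, half of the eigenvalues tend to $0$ and half to $\infty$.
\end{example}

\begin{remark}
The function $h$ is known from scalar polynomials with coefficients in a stable domain of attraction, where it describes the roots at distance of order $1/k$ from the circle \cite{IZe}. In Theorem \ref{thm:beyond} it describes the ESD without any rescaling. The case $\kappa=0$ may be compared with \cite[Corollary 1.6]{KZ}, where scalar roots also split between $0$ and $\infty$, but in a random proportion.
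\end{remark}

\section{Conclusions}\label{sec:concl}

For admissible i.i.d.\ entries, we have characterized the sizes $n(k)$ for which the unit circle law of \cite{BN1} holds in probability. Increasing the size can destroy the law even when the scalar condition is satisfied. No moment of order below two prevents this, while Feller's condition is exactly what is needed.

Three questions remain open. We do not know whether a similar criterion holds for all non-degenerate laws: atoms allow exact cancellations in the determinant, which our comparison does not control. For almost sure convergence with a given $n(k)$, we have an exact condition only when $n/\log k\to\infty$. Finally, in Example \ref{ex:poly} with $n\sim ck^p$ we have shown that the law fails, but we have not identified a limit.

\begin{thebibliography}{99}

\bibitem{ABG} M.~Akian, R.~Bapat, and S.~Gaubert. Non-archimedean valuations of eigenvalues of matrix polynomials. \emph{Linear Algebra Appl.}, 498:592--627, 2016.

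\bibitem{BN1} G.~Barbarino and V.~Noferini. The limit empirical spectral distribution of Gaussian monic complex matrix polynomials. \emph{J. Theoret. Probab.}, doi:10.1007/s10959-022-01163-3; arXiv:2005.07501.

\bibitem{BN2} G.~Barbarino and V.~Noferini. The limit empirical spectral distribution of complex matrix polynomials. \emph{Random Matrices Theory Appl.}, doi:10.1142/S201032632250023X; arXiv:2102.02058.

\bibitem{Bar} A.~Barvinok. Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor. \emph{Random Structures Algorithms}, 14:29--61, 1999.

\bibitem{BD} T.~Bloom and D.~Dauvergne. Asymptotic zero distribution of random orthogonal polynomials. \emph{Ann. Probab.}, 47:3202--3230, 2019.

\bibitem{Ego} G.~P. Egorychev. The solution of van der Waerden's problem for permanents. \emph{Adv. Math.}, 42:299--305, 1981.

\bibitem{Fal} D.~I. Falikman. Proof of the van der Waerden conjecture on the permanent of a doubly stochastic matrix. \emph{Mat. Zametki}, 29:931--938, 1981.

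\bibitem{Fel} W.~Feller. On regular variation and local limit theorems. In \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, vol.~II, part~1, 373--388, 1967.

\bibitem{GG} C.~D. Godsil and I.~Gutman. On the matching polynomial of a graph. In \emph{Algebraic Methods in Graph Theory}, 241--249. North-Holland, 1981.

\bibitem{HS} Y.~Han and Z.~Song. A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices. arXiv:2611.25547, 2026.

\bibitem{IZa} I.~Ibragimov and D.~Zaporozhets. On distribution of zeros of random polynomials in complex plane. In \emph{Prokhorov and Contemporary Probability Theory}. Springer, 2013.

\bibitem{IZe} I.~Ibragimov and O.~Zeitouni. On roots of random polynomials. \emph{Trans. Amer. Math. Soc.}, 349:2427--2441, 1997.

\bibitem{KZ} Z.~Kabluchko and D.~Zaporozhets. Roots of random polynomials whose coefficients have logarithmic tails. \emph{Ann. Probab.}, 41:3542--3581, 2013.

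\bibitem{LSW} N.~Linial, A.~Samorodnitsky, and A.~Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. \emph{Combinatorica}, 20:545--568, 2000.

\bibitem{Pet} V.~V. Petrov. \emph{Limit Theorems of Probability Theory}. Oxford University Press, 1995.

\bibitem{SZ} R.~Shah and E.~Zeng. Spectra of random polynomial matrices: the petaloid law. arXiv:2609.40232, 2026.

\bibitem{Sin} R.~Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann. Math. Statist.}, 35:876--879, 1964.

\end{thebibliography}

\appendix
\section{Appendix: Technical results}\label{sec:app}

\subsection{Preliminaries and known results}

Let $T$ be a sum of $d$ independent variables with values in $[0,1]$. Then $\Var T\le\E T$, and the inequalities of Chernoff and Hoeffding state that
\[
\Prob(T\le\tfrac12\E T)\le e^{-\E T/8},\qquad\Prob(T\ge\E T+td)\le e^{-2t^2d}\quad(t>0).
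\]
For a real variable $Z$, let $\mathcal L(Z,\ell)=\sup_x\Prob(x\le Z\le x+\ell)$.

\begin{theorem}[Kolmogorov--Rogozin {\cite[Chapter 2]{Pet}}]\label{thm:kr}
There is an absolute constant $C$ such that, for independent real variables $Z_r$ and numbers $0<\ell_r\le\ell$,
\[
\mathcal L\Big(\sum_rZ_r,\ell\Big)\le C\ell\Big(\sum_r\ell_r^2\big(1-\mathcal L(Z_r,\ell_r)\big)\Big)^{-1/2}.
\]
\end{theorem}

Below, $C$ denotes constants that depend only on $K$ and $\gamma$, and $t_0=(2K)^{-1/\gamma}<1$. A variable satisfying \eqref{eq:adm} lies in any disc of radius $t_0$ with probability at most $1/2$. In particular, its variance is at least $t_0^2/2$.

\subsection{A variation on a result by Barvinok: the determinant of a matrix with independent entries of arbitrary scales}\label{app:det}

Barvinok \cite{Bar} showed that the squared determinant of a centred Gaussian matrix with independent entries is typically within a factor $e^{O(n)}$ of its mean, whatever the variances. We need a version for non-centred, non-Gaussian entries, so we give a full proof. We begin with affine functions.

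\begin{lemma}\label{lem:aff}
Let $U_1,\dots,U_d$ be independent and satisfy \eqref{eq:adm}. Let $S=a_0+\sum_{r=1}^da_rU_r$, with $a_r\in\C$ and $\E|S|^2=1$. Then $\E|S|^{-\gamma/8}\le C$.
\end{lemma}

\begin{proof}
Discard the terms with $a_r=0$, and put $\sigma^2=\sum_{r\ge1}|a_r|^2$. We may assume $\sigma>0$. We first show that
\begin{equation}\label{eq:small}
\Prob(|S|\le u\sigma)\le Cu^{\gamma/2},\qquad0<u<1.
\end{equation}
If $|a_r|\ge\sqrt u\,\sigma$ for some $r\ge1$, this follows from \eqref{eq:adm} by conditioning on the other variables. Otherwise put $\ell_r=t_0|a_r|$ and $\ell=2\sqrt u\,\sigma$. For each $r$, the real or the imaginary part of $a_rU_r$ has $\mathcal L(\cdot,\ell_r)\le3/4$. If not, $a_rU_r$ would lie in a square of side $\ell_r$ with probability above $1/2$, against the choice of $t_0$. One of the two parts works for a set of indices carrying at least half of $\sigma^2$. Theorem \ref{thm:kr}, applied to that part of $S$, bounds the probability by $C\ell(t_0^2\sigma^2/8)^{-1/2}\le C\sqrt u$. This proves \eqref{eq:small}.

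Now let $0<t\le1/(4K)$. If $\sigma\ge\sqrt t$, then \eqref{eq:small} gives $\Prob(|S|\le t)\le Ct^{\gamma/4}$. If $\sigma<\sqrt t$, then $\Var S\le Kt\le1/4$ and $|\E S|^2\ge3/4$. In that case Chebyshev's inequality gives $\Prob(|S|\le t)\le\Prob(|S-\E S|\ge1/2)\le4Kt$. So $\Prob(|S|\le t)\le Ct^{\gamma/4}$ in both cases, and integration proves the lemma.
\end{proof}

\begin{lemma}\label{lem:multi}
Consider finitely many independent variables satisfying \eqref{eq:adm}, divided into $n$ groups. Let $f$ be a polynomial in these variables that is affine in each group, with $\E|f|^2=1$. Then $\E\log^2|f|\le Cn^2$.
\end{lemma}

\begin{proof}
Put $c=\gamma/8$. Let $M_i^2$ be the conditional mean of $|f|^2$ given the first $i$ groups, so that $M_0=1$ and $M_n=|f|$.

Fix values of the first $i-1$ groups with $M_{i-1}>0$. Then $f$ is affine in the $i$th group, with coefficients in a finite-dimensional space of square integrable functions of the later groups. Expanding in an orthonormal basis of that space gives
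\[
M_i^2=\sum_r|S_r|^2,\qquad M_{i-1}^2=\sum_r\E_i|S_r|^2,
\]
where the $S_r$ are nonzero affine functions of the $i$th group and $\E_i$ is the mean over that group. So $(M_i/M_{i-1})^2$ is a convex combination of the variables $|S_r|^2/\E_i|S_r|^2$. Convexity of $x\mapsto x^{-c/2}$ and Lemma \ref{lem:aff} give $\E_i(M_i/M_{i-1})^{-c}\le C$. In particular, $M_i>0$ almost surely.

Iterating, $\E|f|^{-c}\le C^n$. Since also $\E|f|^c\le1$, we obtain $\Prob(|\log|f||>t)\le\min\{1,(C^n+1)e^{-ct}\}$, and the result follows by integration.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:comp}]
Fix $z\ne0$, put $s=\log|z|$, and condition on all the $R_{ilj}$. The $U_{ilj}$ are then independent and satisfy \eqref{eq:adm}. The entries $p_{il}$ of $P_k(z)$ are independent, and
\[
\Var p_{il}\ge\tfrac12t_0^2\,e^{2w_{il}},\qquad\E|p_{il}|^2\le\big(|z|+k\sqrt K\big)^2e^{2w_{il}}.
\]
For the monic term we used $|z|^k\le|z|e^{w_{ii}}$, which holds because $R\ge1$.

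Divide row $i$ by $e^{\alpha_i}$ and column $l$ by $e^{\beta_l}$. Hadamard's inequality and the independence of the rows give
\[
\E|\det P_k(z)|^2\le e^{2\Phi(s)}\prod_i\sum_l\big(|z|+k\sqrt K\big)^2D_{il}=e^{2\Phi(s)}\big(|z|+k\sqrt K\big)^{2n}.
\]
For a lower bound, expand the determinant in the centred variables $p_{il}-\E p_{il}$. Distinct square-free monomials in these variables are orthogonal. Those of degree $n$ that occur correspond to permutations and have coefficients $\pm1$. By Theorem \ref{thm:vdw},
\[
\E|\det P_k(z)|^2\ge\per(\Var p_{il})\ge(t_0^2/2)^ne^{2\Phi(s)}\per D\ge\left(\frac{t_0^2}{2e}\right)^ne^{2\Phi(s)}.
\]
Apply Lemma \ref{lem:multi} to the normalized determinant, with one group for each row. Combining it with the last two bounds and averaging over the scales, we obtain
\begin{equation}\label{eq:logdet}
\Big(\E\big|\log|\det P_k(z)|-\Phi(\log|z|)\big|^2\Big)^{1/2}\le Cn\log(k+|z|).
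\end{equation}
Finally, $\Phi$ is Lipschitz. Polar coordinates and integration by parts give
\[
\frac1{2\pi}\int\Delta\vf(z)\,\Phi(\log|z|)\,dA(z)=\int_\R\bar\vf''\,\Phi\,ds=-kn\int_\R\bar\vf'\,\theta_k\,ds.
\]
Divide by $kn$ and subtract from \eqref{eq:pot}. Minkowski's integral inequality and \eqref{eq:logdet} complete the proof.
\end{proof}

\subsection{Estimates on the scaling factors and the row norms in Section \ref{sec:crit}}

The next lemma proves \eqref{eq:scal}. The set of small scaling factors depends on the matrix, so we estimate all large submatrices at once.

\begin{lemma}\label{lem:scal}
Let $s<0$, $\delta,\eta\in(0,1]$ and $32/(\delta^2\eta)\le\lambda<kn$. Let $\alpha_*,\beta_*$ be the $\lceil\delta n\rceil$th smallest components of $\alpha(s),\beta(s)$. With probability at least $1-e^{-\delta^2\eta\lambda n/16}$,
\[
e^{2(\alpha_*+\beta_*)}\ge k^{-1}e^{2s\eta k}\,b_R(kn/\lambda)^2.
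\]
\end{lemma}

\begin{proof}
Put $B=b_R(kn/\lambda)$ and $\tau=\delta^2\eta\lambda n\ge32n$. For sets $I,L$ of $\lceil\delta n\rceil$ rows and columns, let
\[
T_{I,L}=\sum_{i\in I,\,l\in L}\ \sum_{0\le j<\eta k}\min(1,R_{ilj}^2/B^2).
\]
Its mean is at least $\tau$. By Chernoff's inequality and a union bound, all the $T_{I,L}$ are at least $n$, except with probability at most $4^ne^{-\tau/8}\le e^{-\tau/16}$.

On this event, let $I$ and $L$ index the smallest components of $\alpha$ and $\beta$. Since $e^{2w_{il}}\ge k^{-1}e^{2s\eta k}\sum_{j<\eta k}R_{ilj}^2$,
\[
n\ge\sum_{i\in I,\,l\in L}D_{il}\ge e^{-2(\alpha_*+\beta_*)}k^{-1}e^{2s\eta k}B^2\,T_{I,L}\ge e^{-2(\alpha_*+\beta_*)}k^{-1}e^{2s\eta k}B^2\,n.\qedhere
\]
\end{proof}

We next show that the criterion does not depend on the choice of the scale.

\begin{lemma}\label{lem:b}
Let $X$ be admissible with scale $R$. There is $A>1$ such that $b_R(m/A)\le b_X(m)\le b_R(Am)$ for $m>A$. Condition (iii) of Theorem \ref{thm:main} is equivalent to the same condition for $b_R$, and to (iv).
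\end{lemma}

\begin{proof}
Condition on $R$. Jensen's inequality gives $Q_X\le KQ_R$, and $\Prob(|U|>t_0\mid R)\ge1/2$ gives $Q_X\ge\frac12t_0^2Q_R$. The inequalities follow with $A=\max(K,2/t_0^2)$. They imply the first equivalence, because (iii) is required for all $\lambda$.

Write $m=kn$, $x_+=b_X(\lambda m)$ and $x_-=b_X(m/\lambda)$, where $\lambda>1$ and $m\ge2\lambda$. The variable $N_k$ is the norm of $m$ independent copies $X_r$ of $X$. The sums $T_\pm=\sum_r\min(1,|X_r|^2/x_\pm^2)$ have means $\lambda^{\mp1}$ and satisfy $N_k^2\ge x_\pm^2T_\pm$. By \eqref{eq:markov} and Chebyshev's inequality,
\[
\Prob(N_k\ge x_+)\le\frac1\lambda,\qquad\Prob(N_k<x_-)\le\Prob(T_-<1)\le\frac{\lambda}{(\lambda-1)^2}.
\]
As $\lambda$ can be arbitrarily large, (iii) implies (iv).

Conversely, $\E T_+^2\le2/\lambda$, so the Paley--Zygmund inequality gives $N_k^2\ge x_+^2/(2\lambda)$ with probability at least $1/(8\lambda)$. Since $\Prob(|X|>x_-)\le\lambda/m\le1/2$, all the $|X_r|$ are at most $x_-$ with probability at least $e^{-2\lambda}$. Given this event, $N_k^2$ has mean at most $2\lambda x_-^2$. Hence $N_k^2\le4\lambda x_-^2$ with probability at least $e^{-2\lambda}/2$. By independence,
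\[
\Prob\left(\frac{N_k}{N_k'}\ge\frac{x_+}{\sqrt8\,\lambda\,x_-}\right)\ge\frac{e^{-2\lambda}}{16\lambda}.
\]
The right side does not depend on $k$, so (iv) forces $\log(x_+/x_-)=o(k)$.
\end{proof}

\subsection{An estimate on the tails in Section \ref{sec:beyond}}

The last lemma is a special case of Karamata's theorem.

\begin{lemma}\label{lem:kar}
Under \eqref{eq:hazard}, $Q_R(e^x)/F(x)\to1$ as $x\to\infty$.
\end{lemma}

\begin{proof}
With $F=1$ on the negative axis, $Q_R(e^x)=\int_0^\infty2e^{-2u}F(x-u)\,du$. Since $\rho\to0$, the ratio $F(x-u)/F(x)$ tends to $1$ for each $u$, and is bounded by a constant multiple of $e^u$, uniformly in $x$. Dominated convergence gives the result.
\end{proof}

\end{document}
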